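\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\kl}[2]{\KL(#1\lVert #2)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}

\title{A sharp threshold for condensing transport shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Carlsson and Carlsson attach to a positive stochastic matrix $Q$ with row
weights $c_i$ the potential
$\psi(p)=\log\sum_i c_i\exp(-\kl{p}{q_{i\bullet}})$, and use a transport map
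to condense its super-level sets without changing their homotopy type. We
determine how far any such condensation can go. Normalize the weights to sum
to one, and consider the rank of the map from $\{\psi\geq -r\}$ to
$\{\psi\geq -s\}$ on homology in degree $k$. If $s>\frac{k+3}{2}r$, we prove
that this rank is bounded in terms of $k,r,s$ alone, whatever the size and
entries of $Q$. For each $1\leq\lambda<\frac{k+3}{2}$ and all sufficiently
large $r$, we construct reversible Markov chains for which it is arbitrarily
large at $s=\lambda r$. In degree zero it can be as large as $n^{1/r}$ for a
chain with $n$ states. Thus, for large $r$, models whose size is independent
of the matrix must distort the filtration in degree $k$ by a factor
approaching $(k+3)/2$. For Gaussian kernel density estimators the
corresponding factor is one.
\end{abstract}

\section{Introduction}

A topological summary of a data set is most useful when it is small. Ideally
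its size should depend on the accuracy we ask for and on how far into the
low-density region we wish to look, and not on the number of data points or
their dimension. A homotopy equivalence does not provide this by itself, since
the homotopy type being preserved may be very complicated. This paper finds
the accuracy at which the size of the data stops mattering for the homology of
the transport shapes of a stochastic matrix.

In \cite{CC1}, Carlsson and Carlsson replaced the super-level sets of a
Gaussian sum
\begin{equation}\label{eq:gauss}
f(x)=\sum_i a_i\exp(-\lVert x-x_i\rVert^2),\qquad a_i>0,\quad \sum_i a_i=1,
\end{equation}
by homotopy equivalent subsets of the convex hull of the data, whose covering
numbers do not grow with the embedding dimension. In \cite{CC2} they extended
the homotopy equivalence to the potential
\begin{equation}\label{eq:psi}
\psi(p)=\log\sum_{i=1}^m c_i\exp(-\kl{p}{q_{i\bullet}})
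\end{equation}
of a positive $m\times n$ stochastic matrix $Q=(q_{ij})$, where $p$ is a
positive probability vector and $\KL$ is the Kullback-Leibler divergence. The
resulting \emph{transport shape} is triangulated in practice from a set of
landmarks, but no bound is given on how many are needed. We will always scale
the weights $c_i>0$ to sum to one. This only shifts $\psi$ by a constant, and
it ensures $\psi\leq 0$. We call $-\psi$ the \emph{depth}.

In the Gaussian case there is a strong bound. The coreset theorems of Phillips,
Wang and Zheng \cite{PWZ} and of Phillips and Tai \cite{PT} imply that for any
$s>r$, the number of bars of $-\log f$ in a given degree that are born by
depth $r$ and alive at depth $s$ is bounded independently of the number of
points and the dimension. Since \eqref{eq:psi} was designed to extend
\eqref{eq:gauss}, one might expect the same of $\psi$. On the other hand, the
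entries $\log q_{ij}$ are arbitrary and unbounded, so one might equally expect
that there is no bound for any $s$.

In Theorem \ref{thm:main} below, we show that neither is correct. The number
of bars in degree $k$ is bounded for all matrices when
\[
s>\frac{k+3}{2}\,r,
\]
and for large $r$ it is unbounded at every smaller ratio. In Corollary
\ref{cor:models}, we deduce that the guarantee of \cite{CC2} cannot be
combined with a bound on the number of landmarks that is independent of the
matrix, even if the depth may be distorted by an arbitrary constant factor.

The constant has a simple explanation. The depth is the least divergence of a
product distribution $u\otimes p$ from the joint distribution $(c_iq_{ij})$.
At depth $r$, one of the two factors carries at most about $r/2$ units of
information. Among sufficiently many points, two can be joined by merging
their factors on that side, which costs an extra $r/2$. Moving a $k$-cycle into
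a complex of bounded size takes one such step for each of the dimensions
$0,\ldots,k$, for a total of $r+(k+1)r/2$. Our examples are built so that none
of these steps can be avoided.

Several ingredients come from elsewhere. The choice of a side uses correlation
rounding \cite{BRS,RT}, which was applied to mean-field approximations in
\cite{JKR}. The merging uses a conditionally independent coupling, as in
entropy arguments for Sidorenko's conjecture \cite{LS}. The examples adapt the
Grassmann and long code encodings from the theory of probabilistically
checkable proofs \cite{KMS,BGS}, and their analysis uses an argument of Dinur
and Friedgut on intersecting families \cite{DF}.

In Section \ref{sec:statement} we state the results. In Section
\ref{sec:upper} we prove the upper bound and compare it with the Gaussian case.
In Section \ref{sec:examples} we construct the examples, first in degree zero
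and then in general.

\section{Persistence of the transport shape}\label{sec:statement}

We recall the construction of \cite{CC2} and state our theorem. Let $\Delta_n$
be the closed probability simplex on $n$ points and $\Delta_n^+$ its interior.
For a nonzero nonnegative vector $a$, let $[a]$ be its normalization to sum
one. The weight vector and the transport map at $p\in\Delta_n^+$ are
\[
U(p)=\bigl[c_i\exp(-\kl{p}{q_{i\bullet}})\bigr]_{i=1}^m,\qquad
T(p)=\Bigl[\prod_i q_{ij}^{U(p)_i}\Bigr]_{j=1}^n,
\]
and we have two families of subsets of $\Delta_n^+$,
\[
\PP(a)=\{p:\psi(p)\geq a\},\qquad
\QQ(a)=\{T(p):\psi(p)+\kl{p}{T(p)}\geq a\}.
\]
Theorem 1 of \cite{CC2} says that there are inclusions
$T(\PP(a))\subset\QQ(a)\subset\PP(a)$, and that they are homotopy
equivalences. The following definition therefore gives the same number for all
three families.

\begin{defn}
Fix a coefficient field. For $0\leq r\leq s$, let
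\[
\beta_k(r,s)=\operatorname{rank}\bigl(H_k(\PP(-r))\to H_k(\PP(-s))\bigr).
\]
\end{defn}

\begin{thm}\label{thm:main}
Let $k\geq0$, and let $\psi$ be given by \eqref{eq:psi} with $\sum_i c_i=1$.
\begin{enumerate}
\item\label{it:upper} If $r\geq0$ and $s>\frac{k+3}{2}r$, there is a number
$N(k,r,s)$ such that $\beta_k(r,s)\leq N(k,r,s)$ for all $m,n,Q$ and $c$.
\item\label{it:lower} If $1\leq\lambda<\frac{k+3}{2}$, there is a number
$r_0(k,\lambda)$ such that for each fixed $r\geq r_0$, the rank
$\beta_k(r,\lambda r)$ takes arbitrarily large values. We may take $Q$ to be
the transition matrix of a reversible Markov chain, and $c$ its stationary
distribution.
\item\label{it:poly} When $k=0$, the chains in item \ref{it:lower} can be
chosen with $n$ states and $\beta_0(r,\lambda r)\geq n^{1/r}$, for arbitrarily
large $n$.
\end{enumerate}
\end{thm}

The lower bound applies to any method of modeling the shape.

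\begin{cor}\label{cor:models}
Let $\lambda\geq1$, choose $k$ with $\frac{k+3}{2}>\lambda$, and fix
$r\geq r_0(k,\lambda)$. For every $N$ there is a reversible chain with the
following two properties. The inclusion $T(\PP(-r))\subset\PP(-\lambda r)$
does not factor up to homotopy through a simplicial complex with at most $N$
simplices of dimension $k$. The shape $T(\PP(-r))$ is not covered by $N$
closed convex subsets of $\PP(-\lambda r)$.
\end{cor}

\begin{proof}
A factorization would give $\beta_k(r,\lambda r)\leq N$. A cover would give
$\beta_k(r,\lambda r)\leq\binom{N}{k+1}$ by the nerve theorem, applied inside
a compact convex subset of $\Delta_n^+$ that contains any given finite set of
cycles. Both are excluded by item \ref{it:lower}.
\end{proof}

In particular, item \ref{it:upper} cannot be explained by a bound on the
number of divergence balls needed to cover the shape, because that would bound
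all degrees at the same ratio.

We also remark on what the theorem does not say. The number $N(k,r,s)$ comes
from Ramsey's theorem and is far too large for computation. The boundary case
$s=\frac{k+3}{2}r$ is not decided, and neither is the range below it for small
$r$. In positive degree our examples have about $\log n/(\log\log n)^k$ bars,
and we do not know the true rate of growth. We do not claim that they arise
from the stochastic neighbors walks used in the experiments of \cite{CC2}.

Both halves of the proof use the joint distribution $M_{ij}=c_iq_{ij}$. Every
positive matrix of total mass one arises in this way, and symmetric ones
correspond to reversible chains. A direct calculation gives
\begin{equation}\label{eq:E}
E(u,p):=\kl{u\otimes p}{M}=\kl{u}{U(p)}-\psi(p),
\end{equation}
so that $-\psi(p)=\min_uE(u,p)$. This is the mean-field objective with two
blocks, and $T$ is one round of coordinate descent for it; see \cite{BPY} for
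that algorithm. The function $E$ is convex in each variable separately, and
transposing $M$ exchanges the roles of $u$ and $p$.

\section{Proof of the upper bound}\label{sec:upper}

In this section we prove item \ref{it:upper} of Theorem \ref{thm:main}, and
then return to Gaussian kernels in Section \ref{sec:gaussian}.

\subsection{Merging distributions}

A \emph{ball} of radius $\rho$ about $\mu$ means the set
$\{u:\kl{u}{\mu}\leq\rho\}$. We write $I$ for mutual information and $H_2$ for
the binary entropy function. For distributions $w,w',z$ on a finite set, an
event $A$, and $0<\theta\leq1$, we have
\begin{align}
\kl{w}{z}&\geq w(A)\log(1/z(A))-\log2,\label{eq:event}\\
\kl{w'}{z}&\leq\bigl(\kl{w}{z}+H_2(\theta)\bigr)/\theta
\qquad\text{if }\theta w'\leq w.\label{eq:dom}
\end{align}
The first is the data processing inequality for the indicator of $A$. For the
second, write $w=\theta w'+(1-\theta)w''$, and use that the entropy of this
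mixture exceeds the average entropy of its parts by at most $H_2(\theta)$. We
also use that $I(t;x)$ is the minimum over $\mu$ of the expected divergence
from $\mu$ of the law of $x$ given $t$.

\begin{lemma}\label{lem:side}
For $r\geq0$, $\rho>r/2$ and $K\geq1$ there is an $N$ with the following
property, for every $M$. If $E(u_t,p_t)\leq r$ for $t=1,\ldots,N$, then some
ball of radius $\rho$ contains $u_t$ for $K$ values of $t$, or some ball of
radius $\rho$ contains $p_t$ for $K$ values of $t$.
\end{lemma}

\begin{proof}
Choose $L$ with $\rho':=(r+r/L)/2<\rho$. Let $t$ be uniform, and given $t$,
draw $x_1,\ldots,x_L$ from $u_t$ and $y$ from $p_t$, all independently.
Comparison with $M$ shows that $I(t;x_l,y\mid x_{<l})\leq r$ for every $l$.
In particular
\[
\sum_{l=1}^L I(x_l;y\mid x_{<l})=I(x_1,\ldots,x_L;y)\leq I(t;y)\leq r.
\]
Choose a term which is at most $r/L$, and put $x=x_l$ and $\xi=x_{<l}$. Since
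$x,y,\xi$ are independent given $t$,
\[
I(t;x\mid\xi)+I(t;y\mid\xi)=I(t;x,y\mid\xi)+I(x;y\mid\xi)\leq2\rho'.
\]
Suppose that $I(t;x\mid\xi)\leq\rho'$; the argument for $y$ is the same. This
says that $\EE\kl{u_t}{\mu_\xi}\leq\rho'$, where $\mu_\xi$ is the law of $x$
given $\xi$. The event $\kl{u_t}{\mu_\xi}\leq\rho$ therefore has probability
at least $1-\rho'/\rho$. If no ball contains $u_t$ for $K$ values of $t$, it
has probability at most $K/N$ when $t$ and $\xi$ are made independent. Then
\eqref{eq:event} gives
\[
(1-\rho'/\rho)\log(N/K)-\log2\leq I(t;\xi)\leq Lr,
\]
which bounds $N$.
\end{proof}

The next lemma says that among many points of a ball, two can be replaced by a
single point. The cost is the radius of the ball, and it is paid
simultaneously against several test distributions.

\begin{lemma}\label{lem:merge}
For $\rho,s,\epsilon>0$ and $b\geq1$ there is an $N$ with the following
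property, for every $m$. Suppose that $u_1,\ldots,u_N\in\Delta_m^+$ lie in a
ball of radius $\rho$, and that $w_{tj}\in\Delta_m^+$ satisfy
$d_{tj}:=\kl{u_t}{w_{tj}}\leq s$ for $1\leq j\leq b$. Then there are
$t\neq t'$ and $u^*\in\Delta_m^+$ such that
\[
\kl{u^*}{w_{ij}}\leq d_{ij}+\rho+\epsilon
\qquad\text{for }i\in\{t,t'\}\text{ and all }j.
\]
\end{lemma}

\begin{proof}
Suppose not. The functions $f_{tj}(u)=\kl{u}{w_{tj}}-d_{tj}+s$ are
nonnegative, convex and continuous on $\Delta_m$. For each pair $t<t'$, the
minimax theorem gives nonnegative weights of total sum one such that
\begin{equation}\label{eq:minimax}
\sum_j\bigl(\lambda_jf_{tj}(u)+\lambda_j'f_{t'j}(u)\bigr)\geq s+\rho+\epsilon
\qquad\text{for all }u\in\Delta_m.
\end{equation}
Fix $\delta>0$ with $(1+\delta)(s+\rho)<s+\rho+\epsilon$, and round the weights
up to multiples of $\delta/(2b)$. This preserves \eqref{eq:minimax}, and their
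sum is at most $1+\delta$. Given $L$, if $N$ is large enough, Ramsey's theorem
gives a subsequence of length $2^L$ on which the weights do not depend on the
pair. Below, $o(1)$ tends to zero as $L\to\infty$, uniformly in all the
distributions.

Label the subsequence in increasing order by binary strings of length $L$. If
$t$ is uniform and $x$ is drawn from $u_t$, then $I(t;x)\leq\rho$. By the chain
rule there is a prefix, conditional on which the next bit of $t$ has mutual
information at most $\rho/L$ with $x$. The two values of that bit define blocks
of indices $B<B'$. Let $\bar u,\bar u'$ be the averages of the $u_t$ over
them. By Pinsker's inequality,
\[
\theta:=\sum_x\min(\bar u(x),\bar u'(x))\geq1-\sqrt{2\rho/L}.
\]

We now define new random variables. Draw $x$ from $\min(\bar u,\bar u')/\theta$.
Given $x$, draw $t\in B$ and $t'\in B'$ independently, with probabilities
proportional to $u_t(x)$ and $u_{t'}(x)$. Then $\theta$ times the law of
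$(t,x)$ is at most $u_t(x)/|B|$. Let $\tilde u_t$ be the law of $x$ given $t$,
and let $\mu$ be the center of the ball. Apply \eqref{eq:dom} and the chain
rule with the reference measures $w_{tj}(x)/|B|$ and $\mu(x)/|B|$. Since the
law of $t$ is within $1-\theta$ of uniform in total variation, we obtain
\[
\EE\kl{\tilde u_t}{w_{tj}}\leq\EE d_{tj}+o(1),\qquad I(x;t)\leq\rho+o(1),
\]
and the same bounds hold for $t'$. Let $u_{tt'}$ be the law of $x$ given both
indices. Then
\[
\EE\kl{u_{tt'}}{w_{tj}}=\EE\kl{\tilde u_t}{w_{tj}}+I(x;t'\mid t),
\]
and $I(x;t'\mid t)\leq I(x;t')$ because $t,t'$ are independent given $x$. Hence
$\EE f_{tj}(u_{tt'})\leq s+\rho+o(1)$, and likewise for $f_{t'j}$. Inserting
$u=u_{tt'}$ into \eqref{eq:minimax} and averaging gives
$s+\rho+\epsilon\leq(1+\delta)(s+\rho+o(1))$, which is false for large $L$.
\end{proof}

\subsection{A chain homotopy}

Let $\KK(s)$ be the simplicial complex whose vertices are the pairs
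$(u,p)\in\Delta_m^+\times\Delta_n^+$ with $E(u,p)\leq s$. A finite set of
vertices is a simplex if $E(u,p')\leq s$ for any two of its members $(u,p)$ and
$(u',p')$. This is the rectangle complex of Brun and Salbu \cite{BS} for the
relation $E\leq s$. By convexity in $p$, the assignment $(u,p)\mapsto p$
extends linearly to a map $|\KK(s)|\to\PP(-s)$. We call $u$ and $p$ the
\emph{coordinates} of a vertex.

Fix $k,r,s$ as in item \ref{it:upper}. In this subsection, \emph{bounded} means
bounded in terms of these three numbers. Put
\[
\rho_l=r/2+(l+1)\epsilon,\qquad s_0=r+\epsilon,\qquad s_{l+1}=s_l+\rho_{l+1},
\]
where $\epsilon>0$ is small enough that $s_{k+1}\leq s$. Also fix $\theta<1$
such that $(r/2+\epsilon/2+H_2(\theta))/\theta\leq\rho_0$.

Any finite set of classes in $H_k(\PP(-r))$ is in the image of a map
$g:Z\to\PP(-r)$ from a finite simplicial complex. By uniform continuity we may
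subdivide $Z$ so that, whenever $z,z'$ lie in a common simplex,
\begin{equation}\label{eq:fine}
E(U(g(z)),g(z'))\leq s_0,\qquad \theta g(z')\leq g(z),\qquad
\theta U(g(z'))\leq U(g(z)).
\end{equation}
Then $\phi(v)=(U(g(v)),g(v))$ is a simplicial map $Z\to\KK(s_0)$. Its composite
with the map to $\PP(-s_0)$ is homotopic to $g$ along straight lines. We use
oriented simplicial chains with integer coefficients, fix an orientation of
each simplex of $Z$, and call the sum of the absolute values of the
coefficients of a chain its \emph{size}.

\begin{lemma}\label{lem:chain}
For $0\leq l\leq k+1$ there is a chain map $\phi_l:C_*(Z)\to C_*(\KK(s_l))$,
chain homotopic to $\phi$ and equal to it in dimensions above $l$, such that:
\begin{enumerate}
\item[(a)] $\phi_l$ takes a bounded number of values on $(l-1)$-simplices.
\item[(b)] There is a bounded family of balls of radius $\rho_l$ with the
following property. For each $l$-simplex $\sigma$, the chain $\phi_l(\sigma)$
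has bounded size, and each coordinate of each of its vertices either lies in
one of these balls or is a coordinate of $\phi(v)$ for a vertex $v$ of
$\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\phi_0=\phi$, and suppose that $\phi_l$ is given with $l\leq k$. Say that
an $l$-simplex $\sigma$ is \emph{linked} to another one $\sigma'$ if
\[
\phi_l(\sigma')-\phi_l(\sigma)=\partial h
\]
for a chain $h$ in $\KK(s_{l+1})$ satisfying two conditions. Its size is at
most $3(l+1)$ times that of $\phi_l(\sigma)$. Each coordinate occurring in $h$
either occurs in $\phi_l(\sigma)$, or lies in the ball of radius $\rho_{l+1}$
about a coordinate occurring in $\phi_l(\sigma')$. We claim that every family of
$l$-simplices larger than some bounded number contains two that are linked to
each other.

To prove this we pass to subfamilies, which remain as large as we need.
Number the vertices of $\phi_l(\sigma)$ as $(u_{\sigma i},p_{\sigma i})$, so
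that $\phi_l(\sigma)$ is the image of a chain $\gamma$ on the index set under
an injective map. By (b) we may assume that $\gamma$ does not depend on
$\sigma$. By (a) the chain $\partial\phi_l(\sigma)=\phi_l(\partial\sigma)$ takes
boundedly many values, so we may also assume that
$(u_{\sigma i},p_{\sigma i})$ does not depend on $\sigma$ when $i$ occurs in
$\partial\gamma$.

Apply Lemma \ref{lem:side}, with radius $r/2+\epsilon/2$, to $\phi(v)$ for one
vertex $v$ of each $\sigma$. By symmetry suppose that its first alternative
holds. By \eqref{eq:dom} and \eqref{eq:fine}, we may then assume that the
$u$-coordinates of $\phi(v)$, for all vertices $v$ of all the $\sigma$, lie in
one ball of radius $\rho_0$. Using (b) again, we may assume that for each $i$
the points $u_{\sigma i}$ lie in one ball of radius $\rho_l$.

For each $i$, apply Lemma \ref{lem:merge} to these points. The test
distributions are $u_{\sigma i}$ itself and $U(p_{\sigma j})$, where $j$ runs
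over the indices lying in a common simplex of $\gamma$ with $i$, including $i$.
By \eqref{eq:E} their divergences are at most $s_l$. Color a pair
$\sigma,\sigma'$ by the first $i$ for which the conclusion of the lemma fails
for that pair, if there is one. No color contains a large clique, so by
Ramsey's theorem some pair is uncolored. For this pair, \eqref{eq:E} shows
that there are points $u_i^*$ with
\[
E(u_i^*,p_{\tau j})\leq s_l+\rho_{l+1},\qquad
\kl{u_i^*}{u_{\tau i}}\leq\rho_{l+1}\qquad(\tau=\sigma,\sigma')
\]
for all such $i,j$. When $i$ occurs in $\partial\gamma$ we can and do take
$u_i^*=u_{\sigma i}=u_{\sigma'i}$. Consider the four maps sending $i$ to
\[
(u_{\sigma i},p_{\sigma i}),\qquad(u_i^*,p_{\sigma i}),\qquad
(u_i^*,p_{\sigma'i}),\qquad(u_{\sigma'i},p_{\sigma'i}).
\]
On the simplices of $\gamma$, consecutive maps $\iota,\iota'$ in this list are
contiguous in $\KK(s_{l+1})$. The prism operator
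\[
[i_0,\ldots,i_d]\mapsto\sum_e(-1)^e
[\iota i_0,\ldots,\iota i_e,\iota'i_e,\ldots,\iota'i_d]
\qquad(i_0<\cdots<i_d)
\]
is a chain homotopy between them. It vanishes on $\partial\gamma$, where the
maps agree. The sum of the three prisms on $\gamma$ is therefore a chain $h$
linking $\sigma$ to $\sigma'$, and $-h$ links $\sigma'$ to $\sigma$. This
proves the claim.

Let $\mathcal F$ be a maximal family in which no two simplices are linked to
each other. It is bounded, and every other $l$-simplex $\sigma$ is linked by
some chain $h(\sigma)$ to a member of $\mathcal F$. Set $h=0$ on $\mathcal F$
and in all other dimensions, and let
\[
\phi_{l+1}=\phi_l+\partial h+h\partial.
\]
On $l$-simplices this takes values in $\phi_l(\mathcal F)$, giving (a). On an
$(l+1)$-simplex $\tau$ it equals $\phi(\tau)+h(\partial\tau)$. This gives (b),
after enlarging the old balls and adding those centered at the coordinates
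occurring in $\phi_l(\mathcal F)$.
\end{proof}

\begin{proof}[Proof of item \ref{it:upper} of Theorem \ref{thm:main}]
By (a) with $l=k+1$, the image of $C_k(Z)$ under $\phi_{k+1}$ is spanned by a
bounded number of chains. Hence $H_k(Z)\to H_k(\KK(s))$ has bounded rank over
any field, and so does $g_*:H_k(Z)\to H_k(\PP(-s))$. Since the original finite
set of classes was arbitrary, $\beta_k(r,s)$ is bounded.
\end{proof}

\subsection{Comparison with Gaussian kernels}\label{sec:gaussian}

We explain the known fact quoted in the introduction. Let $f$ be as in
\eqref{eq:gauss}, let $s>r$, and put $\epsilon=(e^{-r}-e^{-s})/2$. By
\cite{PWZ,PT} there is a Gaussian sum $f'$ with $O(\epsilon^{-2})$ terms and
$\sup|f-f'|\leq\epsilon$, with a constant independent of the dimension. Then
\[
\{f\geq e^{-r}\}\subset\{f'\geq e^{-r}-\epsilon\}\subset\{f\geq e^{-s}\}.
\]
The middle set retracts by orthogonal projection onto its intersection with the
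affine span of the centers of $f'$. For fixed $\epsilon$ these intersections
belong to finitely many families definable in the real exponential field, so
their Betti numbers are bounded by o-minimality \cite{Wilkie,vdD}. Thus the
analog of item \ref{it:upper} holds for Gaussian sums whenever $s>r$, in every
degree.

\section{Examples}\label{sec:examples}

We now prove items \ref{it:lower} and \ref{it:poly} of Theorem \ref{thm:main}.

\subsection{Removing zero entries}

It is convenient to allow $M$ to be any nonnegative symmetric matrix of total
mass at most one. We put $E(u,p)=\sum_{x,y}u_xp_y\log(u_xp_y/M_{xy})$, which
may be infinite, and define the compact sets
\[
X(s)=\{(u,p)\in\Delta_n\times\Delta_n:E(u,p)\leq s\}.
\]
Let $\TT$ be a $k$-torus, which is a point if $k=0$, and let $*$ be a base point
of $S^k$.

\begin{lemma}\label{lem:zeros}
Let $r'<r\leq s$, and suppose we have maps $g_\omega:\TT\to X(r')$ and
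$F_\omega:X(s)\to S^k$, indexed by a finite set $\Omega$. Suppose that
$F_{\omega'}g_\omega$ is constant at $*$ for $\omega'\neq\omega$, and that
$F_\omega g_\omega$ sends the fundamental class to a generator of $H_k(S^k,*)$.
Then there is a positive reversible chain with $n+1$ states for which
$\beta_k(r,s)\geq|\Omega|$.
\end{lemma}

\begin{proof}
Add one state whose diagonal entry makes the total mass one, and whose other
entries are zero. This adds at most an isolated point to $X(s)$, which we send
to $*$. As spheres are absolute neighborhood retracts, all the $F_\omega$
extend to an open neighborhood $X'$ of $X(s)$.

Now replace $M$ by $(1-\delta)M$ plus $\delta$ times the uniform distribution.
For small $\delta$ the new set $\{E\leq s\}$ lies in $X'$, by compactness and
the joint lower semicontinuity of $\KL$. The new $E$ is continuous, and exceeds
the old one by at most $-\log(1-\delta)$. So we can move each $g_\omega$
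slightly, within the new set $\{E\leq r\}$, to make its coordinates positive.
Its second coordinate then defines a class in $H_k(\PP(-r))$. The map
$p\mapsto(U(p),p)$ sends $\PP(-s)$ into $X'$, and it sends this class to that
of $g_\omega$, by convexity in $u$. The maps $F_\omega$ show that these classes
are linearly independent.
\end{proof}

\subsection{Warmup: systems of linear equations}

Fix $0<\epsilon<1/2$, let $d$ be large, and put $\alpha=d\log2$,
$\eta=\epsilon/6$ and $s=(3-\epsilon)\alpha$. The states are the pairs
$x=(H,b)\in\FF_2^{d\times L}\times\FF_2^d$, regarded as systems of equations
$Hz=b$. Let $\mu$ be the uniform distribution. Set $M_{xy}=\mu(x)\mu(y)$ if the
systems $x,y$ have a common solution, and $M_{xy}=0$ otherwise. Where $E$ is
finite, it equals $\kl{u}{\mu}+\kl{p}{\mu}$.

For $\omega\in\FF_2^L$, let $A_\omega$ be the set of systems solved by
$\omega$, and let $\mu_\omega$ be uniform on it. Then
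$E(\mu_\omega,\mu_\omega)=2\alpha$.

\begin{lemma}\label{lem:linear}
If $d$ is large in terms of $\epsilon$, then $u(A_\omega)p(A_\omega)\neq1-\eta$
for all $L$, all $\omega$, and all $(u,p)\in X(s)$.
\end{lemma}

\begin{proof}
Suppose that equality holds. Both factors are at least $1-\eta$, and one of
them is at most $1-\eta/2$. By symmetry we may assume that this is
$p(A_\omega)$, and that $\omega=0$. Let $Y$ be the set of linear forms
$\xi^tH'$ with $(H',b')\in\supp p$ and $\xi^tb'=1$, and let $\nu=|Y|/2^L$.

For each $b'\neq0$ there is a basis of vectors $\xi$ with $\xi^tb'=1$. Hence
$\supp p\setminus A_0$ has $\mu$-measure at most $\nu^d$. Its $p$-measure is at
least $\eta/2$, so \eqref{eq:event} gives $\nu\geq2^{-8/\eta}$.

If $(H,0)\in\supp u$, then no form $\xi^tH$ lies in $Y$, since otherwise two
systems in the supports would be inconsistent. For uniform $H$, the $2^d-1$
forms with $\xi\neq0$ are uniform and pairwise independent. By Chebyshev's
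inequality, $\supp u\cap A_0$ has $\mu$-measure at most
$2^{-d}/((2^d-1)\nu)=O(e^{-2\alpha})$. Applying \eqref{eq:event} to this set
and to $A_0$ gives
\[
\kl{u}{\mu}+\kl{p}{\mu}\geq2(1-\eta)\alpha+(1-\eta)\alpha-O(1)>s,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of item \ref{it:poly} of Theorem \ref{thm:main}]
Choose $\epsilon$ with $\lambda(2+2\epsilon)\leq3-\epsilon$. For large $r$,
choose $d$ with $2\alpha<r\leq(2+2\epsilon)\alpha$. By Lemma \ref{lem:linear},
the indicator $F_\omega$ of the condition $u(A_\omega)p(A_\omega)>1-\eta$ is
continuous on $X(s)$. It is one at $g_\omega=(\mu_\omega,\mu_\omega)$, and zero
at every other $g_{\omega'}$, where the product is $4^{-d}$. Lemma
\ref{lem:zeros} gives a chain with $n=2^{d(L+1)}+1$ states and
$\beta_0(r,\lambda r)\geq\beta_0(r,s)\geq2^L$. Since $d<r/(2\log2)<3r/4$, we
have $2^L\geq n^{1/r}$ for large $L$.
\end{proof}

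\subsection{Random subsets}

In higher degree we replace systems of equations by subsets of a large finite
set $W$, and we need two lemmas about these. Let $\nu_b$ be the law of the
random subset that contains each element independently with probability $b$.
We use the following facts about an increasing family $\cA\subset2^W$.
\begin{enumerate}
\item[(F1)] If $0<b'\leq b<1$ and $\nu_b(\cA)\leq b^C$, then
$\nu_{b'}(\cA)\leq(b')^C$ \cite[Theorem 2.38]{Grimmett}.
\item[(F2)] For each $\xi>0$ there is a $j$, independent of $W$ and $\cA$, such
that if $b\in[1/4,1/2]$ and $\frac{d}{db}\nu_b(\cA)\leq2$, then $\cA$ differs by
$\nu_b$-measure at most $\xi$ from a family depending on at most $j$
coordinates. This is Friedgut's junta theorem \cite{Friedgut} combined with the
Margulis-Russo formula.
\end{enumerate}
The first lemma is a version for distributions of the theorem of Dinur and
Friedgut \cite{DF}, and the first paragraph of the proof is their argument.

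\begin{lemma}\label{lem:junta}
For $C,\delta>0$ there are $j$ and $\alpha_0$ such that the following holds for
$\alpha\geq\alpha_0$ and every $W$. Let $\hat S\subset S$ and
$\hat S'\subset S'$ be random subsets of $W$, where the laws of $S$ and $S'$
have divergence at most $C\alpha$ from $\nu_{e^{-\alpha}}$. Suppose that every
possible value of $\hat S$ meets every possible value of $\hat S'$. Then there
is a set $J$ with $|J|\leq j$ and
$\Pr(\hat S\cap\hat S'\cap J\neq\emptyset)\geq1-\delta$.
\end{lemma}

\begin{proof}
Put $C'=8C/\delta$. Call an increasing family $\cA$ \emph{small} if
$\nu_{1/2}(\cA)\leq1/2$. By the mean value theorem, (F2) applies to a small
family at some $b$. Take $\xi=4^{-C'-1}$, and let $\mathcal G$ be the
approximating family, depending on a bounded set of coordinates $J(\cA)$. The
increasing family $\cA^-=\{R:R\setminus J(\cA)\in\cA\}$ is contained in $\cA$
and independent of $\mathcal G$. Therefore
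$\nu_b(\cA^-)(1/2-\xi)\leq\nu_b(\cA^-\setminus\mathcal G)\leq\xi$, so that
$\nu_b(\cA^-)\leq4^{-C'}\leq b^{C'}$. By (F1),
\begin{equation}\label{eq:small}
\nu_{e^{-\alpha}}(\cA^-)\leq e^{-C'\alpha}.
\end{equation}

We now build $J$ in steps, starting from the empty set. For $K\subset J$, let
$\cA_K$ be the increasing family generated by the sets $\hat S\setminus J$, for
the possible values of $\hat S$ with $\hat S\cap J=K$. Define $\cA'_K$ in the
same way from $\hat S'$. If $K$ and $K'$ are disjoint, then every member of
$\cA_K$ meets every member of $\cA'_{K'}$. Taking complements shows that one of
these two families is small. Let $J^+$ be the union of $J$ and the sets
$J(\cA)$ for all the small families among the $\cA_K$ and $\cA'_K$. Its size is
bounded in terms of $|J|$, $C$ and $\delta$.

If $\hat S\cap J=K$ with $\cA_K$ small, and $\hat S$ misses $J^+\setminus J$,
then $S\in\cA_K^-$. By \eqref{eq:small} and \eqref{eq:event}, the probability
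that this happens for some $K$ is at most
\[
\frac{C\alpha+\log2}{C'\alpha-|J|\log2}\leq\frac\delta4
\]
for large $\alpha$. The same is true of $\hat S'$. Consequently, if $J$ does not
satisfy the conclusion, then replacing it by $J^+$ increases
$\EE|S\cap J|+\EE|S'\cap J|$ by at least $\delta/2$.

The divergence from a product measure is at least the sum of the divergences of
the marginals. So \eqref{eq:event} gives
$\alpha\,\EE|S\cap J|\leq C\alpha+|J|\log2$, and likewise for $S'$. The sum of
the two expectations is thus at most $2C+1$ once $\alpha$ is large in terms of
$|J|$. The process stops within $(4C+2)/\delta$ steps, which determines first
$j$ and then $\alpha_0$.
\end{proof}

For $0<b,\rho<1$ and $i,j\in\{0,1\}$, define the positive kernel
\[
\kappa_{b,\rho}(i,j)=1+\rho\,\frac{(i-b)(j-b)}{b(1-b)}.
\]
Its mean in either variable, with respect to the Bernoulli law with parameter
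$b$, is one.

\begin{lemma}\label{lem:noise}
If $S,S'\subset W$ are independent, and their laws have divergence at most $D$
from $\nu_b$, then
\[
\EE\prod_{w\in W}\kappa_{b,\rho}(1_{w\in S},1_{w\in S'})
\geq1-\sqrt{2D\sqrt\rho}.
\]
\end{lemma}

\begin{proof}
Keep each coordinate of $S$ with probability $\sqrt\rho$, and resample the
others from $\nu_b$. Let $f$ be the density of the result with respect to
$\nu_b$, and define $f'$ from $S'$. The product of the kernels
$\kappa_{b,\sqrt\rho}$ is the density of this operation, and composing two of
them gives $\kappa_{b,\rho}$. So the left side is $\EE_{\nu_b}ff'$, which is at
least
\[
\EE_{\nu_b}\min(f,1)\min(f',1)\geq
1-\EE_{\nu_b}(1-f)_+-\EE_{\nu_b}(1-f')_+.
\]
By convexity, the divergence of $f\nu_b$ from $\nu_b$ is at most the expected
divergence of the marginal of $S$ on the kept coordinates. This is at most
$D\sqrt\rho$ by the chain rule, since each coordinate is kept with probability
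$\sqrt\rho$, and conditioning on fewer of the earlier coordinates can only
decrease its term. The same holds for $f'$, and Pinsker's inequality completes
the proof.
\end{proof}

\subsection{Tori in a product of trees}

Fix $k\geq0$ and $0<\epsilon\leq1/2$. Let $\alpha$ be large, let $L\geq10$ be
arbitrary, and put $s=(k+3-\epsilon)\alpha$. From now on, bounded quantities
and terms $o(1)$, which refer to $\alpha\to\infty$, are uniform in $L$ and in
the point of $X(s)$.

For $t\in\mathbb Z/2L$ let $|t|\in[0,L]$ be its distance from zero. For
$\omega\in\{0,1\}^L$ put $\gamma_\omega(t)=(t,\omega_1\cdots\omega_{|t|})$. The
loops $\gamma_\omega$ form a graph $G$ of maximum degree four, namely two binary
trees glued at their roots and their leaves. Let $V\subset G^{k+1}$ consist of
the tuples
\[
v=(v_1,\ldots,v_{k+1})=
(\gamma_\omega(t_1),\ldots,\gamma_\omega(t_k),\gamma_\omega(L)).
\]
We call $\omega$ the \emph{word} of $v$, and $t(v)=(t_1,\ldots,t_k)$ its
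\emph{position} in the torus $\TT=(\mathbb R/2L)^k$. By convention $v_0$ is the
root, $t_0=0$ and $t_{k+1}=L$. For $0\leq l\leq k+1$ write
$v|l=(v_1,\ldots,v_l)$, and write $v\sim_lv'$ if $\dist(v_i,v_i')\leq1$ for all
$i\leq l$. We abbreviate $\sim_{k+1}$ to $\sim$. Thus $v\sim v'$ means that the
words agree and the positions lie in a common unit cube.

Greedily color $G$ with at most $4^9$ colors, so that distinct vertices within
distance eight have different colors. The \emph{type} of $v$ records, for each
$1\leq i\leq k+1$, the color of $v_i$, the set of colors within distance one of
$v_i$, and whether $\dist(v_{i-1},v_i)\leq4$. The set $\Theta$ of types has
bounded size. Two types are \emph{adjacent} if they are the types of some pair
$v\sim v'$.

\begin{lemma}\label{lem:types}
We have the following.
\begin{enumerate}
\item[(a)] If $v,\tilde v$ have the same type and $v\sim_lv'\sim_l\tilde v$,
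then $v|l=\tilde v|l$.
\item[(b)] If $v,v'$ have adjacent types and are joined by three steps of
$\sim_l$, then $v\sim_lv'$.
\item[(c)] If $v,\tilde v$ have the same type, $v|l=\tilde v|l$ with $l\leq k$,
and $\dist(v_l,v_{l+1})\leq4$, then $v_{l+1}=\tilde v_{l+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $v_i$ and $\tilde v_i$ have the same color and are within distance two
for $i\leq l$. In (b), some vertex within distance one of $v_i$ has the color of
$v_i'$. It is within distance four of $v_i'$, so it equals $v_i'$. In (c), the
type shows that $\dist(\tilde v_l,\tilde v_{l+1})\leq4$ too. Then $v_{l+1}$ and
$\tilde v_{l+1}$ have the same color and are within distance eight.
\end{proof}

Let $W_l=\{v|l:v\in V\}$, and let $W$ be the disjoint union of
$W_1,\ldots,W_{k+1}$. The \emph{states} are the pairs $x=(\theta,S)$ with
$\theta\in\Theta$ and $S\subset W$. Let $\mu$ be the product distribution in
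which $\theta$ is uniform and each element of $W_l$ lies in $S$ with probability
$b_l$, where
\[
b_1=\cdots=b_k=\alpha^{-6},\qquad b_{k+1}=e^{-\alpha}.
\]
Let $\hat x$ be the set of $v\in V$ of type $\theta$ with $v|l\in S$ for all
$1\leq l\leq k+1$.

Let $x=(\theta,S)$ and $y=(\theta',S')$ be states. Call them \emph{compatible}
if $v\sim v'$ for some $v\in\hat x$ and $v'\in\hat y$. By Lemma
\ref{lem:types}(a), the pairs $(v|l,v'|l)$, where $v\sim_lv'$ have types
$\theta,\theta'$, form a partial matching $R_l^{\theta\theta'}$ between two
copies of $W_l$. Put $\kappa_l=\kappa_{b_l,\rho}$ with $\rho=\alpha^{-4}$, and
note that $\kappa_l(1,1)\geq\rho/b_l\geq\alpha^2$. Define
\[
\Pi(x,y)=\sum_{l=1}^{k+1}\frac1{\kappa_l(1,1)}
\prod_{(w,w')\in R_l^{\theta\theta'}}\kappa_l(1_{w\in S},1_{w'\in S'}).
\]
Our matrix is
\[
M_{xy}=\begin{cases}\mu(x)\mu(y)e^{-\Pi(x,y)}&\text{if $x,y$ are compatible},\\
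0&\text{otherwise.}\end{cases}
\]
It is symmetric, with total mass at most one. We have $E(u,p)<\infty$ exactly
when every state in $\supp u$ is compatible with every state in $\supp p$, and
then
\begin{equation}\label{eq:three}
E(u,p)=\kl{u}{\mu}+\kl{p}{\mu}+\EE\,\Pi(x,y).
\end{equation}
Here and below, $x$ and $y$ are drawn independently from $u$ and $p$.

Let $\mu_v$ be $\mu$ conditioned on $v\in\hat x$. Then
$\kl{\mu_v}{\mu}=\alpha+6k\log\alpha+\log|\Theta|$. If $v\sim v'$, each term of
$\Pi$ has mean one under $\mu_v\otimes\mu_{v'}$, so that
$E(\mu_v,\mu_{v'})=(2+o(1))\alpha$. For a word $\omega$, interpolate the points
$\mu_v$ with that word multilinearly over the unit cubes of $\TT$. Writing
$\mu_{\omega,z}$ for the value at $z\in\TT$, separate convexity gives a map
\begin{equation}\label{eq:tori}
g_\omega:\TT\to X((2+\epsilon/2)\alpha),\qquad
g_\omega(z)=(\mu_{\omega,z},\mu_{\omega,z}).
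\end{equation}

It remains to show that these tori are independent in $X(s)$. The next lemma
says that compatibility is usually witnessed within a bounded set, and that the
penalty $\Pi$ makes the witness unique at every level. A \emph{conflict} is a
quadruple $v,\tilde v,v',\tilde v'\in V$ such that, for some $l\geq1$,
\[
v\sim_lv',\qquad\tilde v\sim_l\tilde v',\qquad
v|l\neq\tilde v|l,\qquad v'|l\neq\tilde v'|l.
\]
It \emph{occurs} if $v,\tilde v\in\hat x$ and $v',\tilde v'\in\hat y$. For such
elements the last two conditions are equivalent, given the first two, by Lemma
\ref{lem:types}(a).

\begin{lemma}\label{lem:witness}
Fix $\delta>0$. For large $\alpha$ and every $(u,p)\in X(s)$, we have:
\begin{enumerate}
\item[(a)] There is a set $J\subset V$ of bounded size such that, with
probability at least $1-\delta$, there are $v\in\hat x\cap J$ and
$v'\in\hat y\cap J$ with $v\sim v'$.
\item[(b)] Any given conflict occurs with probability less than $\alpha^{-1/2}$.
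\end{enumerate}
\end{lemma}

\begin{proof}
For (a), discard the pairs of types $(\theta,\theta')$ of probability less than
$\delta/(2|\Theta|^2)$. Condition on one of the others. By \eqref{eq:dom} and
\eqref{eq:three}, the conditional laws of $x$ and $y$ have divergence
$O(\alpha)$ from $\mu$. Use the matching $R_{k+1}^{\theta\theta'}$ as a ground
set. Then $\hat x$ and $S$ determine nested subsets of it through its first
coordinate, and $\hat y$ and $S'$ do so through its second. Compatibility is the
intersection hypothesis of Lemma \ref{lem:junta}. Apply that lemma with
$\delta/2$, and let $J$ contain both ends of all the resulting pairs, for all
the remaining $(\theta,\theta')$.

For (b), suppose that a conflict at level $l$ has probability at least
$\alpha^{-1/2}$, and condition on its occurrence. This fixes the types and keeps
$x,y$ independent. Their conditional laws have divergence $O(\alpha^{3/2})$ from
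$\mu$, by \eqref{eq:dom}. Two factors in the $l$th term of $\Pi$ are equal to
$\kappa_l(1,1)$. By Lemma \ref{lem:noise}, the product of the others has
conditional mean at least $1-O(\alpha^{-1/4})$. Thus
$\EE\,\Pi\geq\alpha^{-1/2}\kappa_l(1,1)(1-o(1))>s$, contradicting
\eqref{eq:three}.
\end{proof}

\subsection{Proof of independence}

Put $\eta=\epsilon/(10(k+1))$. For $(u,p)\in X(s)$ let
$\sigma_v=\Pr(v\in\hat x)$ and $\tau_v=\Pr(v\in\hat y)$, and write
$\sigma(A),\tau(B)$ for their sums over subsets of $V$. A \emph{block} is a pair
$(A,B)$ of nonempty subsets of $V$ with $v\sim v'$ for all $v\in A$ and
$v'\in B$. Its \emph{mass} is $\sigma(A)\tau(B)$. All its members have the same
word, and $|A|,|B|\leq3^k$. By Lemma \ref{lem:types}(a), the members of $A$ have
distinct types, so $\sigma(A)$ is the probability that $\hat x$ meets $A$. The
same holds for $B$.

Compatibility implies that $v,v'$ have adjacent types whenever
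$\sigma_v,\tau_{v'}>0$. Consider the bipartite graph defined by $\sim$ between
$\{v:\sigma_v>0\}$ and $\{v':\tau_{v'}>0\}$. By Lemma \ref{lem:types}(b), each
of its components that has an edge is a block. At most one has mass at least
$1-\eta$. Indeed, if two did, then with probability at least $1-4\eta$ one of at
most $3^{4k}$ conflicts would occur, contrary to Lemma \ref{lem:witness}(b).

Let $\mathfrak m(u,p)$ be the largest mass of a block, which is a continuous
function, and let $Y=\{\mathfrak m\geq1-\eta\}\subset X(s)$. At a point of $Y$,
let $(A,B)$ be the unique component of mass $\mathfrak m$. We define the word of
this point to be the word of $(A,B)$, and its position to be
\[
t=\sum_{v\in A}\sigma_v\,t(v)/\sigma(A)\in\TT.
\]
The average is taken in a cube of side two containing the positions of $A$. Say
that $\tilde v$ \emph{branches from $v$ at level $l$} if $\tilde v|l=v|l$ and
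$\tilde v_{l+1}\neq v_{l+1}$. For $0\leq l\leq k$, set
\[
\Phi_l=\sum_{v\in A}\sum_{\tilde v}\bigl(\Pr(v,\tilde v\in\hat x)-1/\alpha\bigr)_+
+\sum_{v\in B}\sum_{\tilde v}\bigl(\Pr(v,\tilde v\in\hat y)-1/\alpha\bigr)_+,
\]
where $\tilde v$ runs over the elements branching from $v$ at level $l$.

The word, the position and the $\Phi_l$ are continuous on $Y$. To see this, cover
$Y$ by the finitely many closed sets on which a given block has the largest
mass. On such a set, $(A,B)$ is obtained from that block by deleting elements of
weight zero, which does not change the formulas. Finally, let
\[
D=\{0\leq t_1\leq\cdots\leq t_k\leq L\}\subset\TT.
\]

\begin{lemma}\label{lem:phi}
For large $\alpha$, the following hold at every point of $Y$.
\begin{enumerate}
\item[(a)] Some $\Phi_l$ is at most $1-4\eta$.
\item[(b)] If $\mathfrak m=1-\eta$, then some $\Phi_l$ is at least $1-2\eta$.
\item[(c)] If $t\in D$ and $t_l=t_{l+1}$, then $\Phi_l=0$.
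\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $H=\{v:\sigma_v>1/\alpha\}$. The divergence between Bernoulli laws
with parameters $q$ and $b$ is at least $q\log(q/b)-q$. Applying this to the
coordinates $v\in H\subset W_{k+1}$, for which $\Pr(v\in S)\geq\sigma_v$, gives
\[
\kl{u}{\mu}\geq(\alpha-\log\alpha-1)\,\sigma(H).
\]
An element $\tilde v$ contributing to the first sum in some $\Phi_l$ lies in $H$
and has the same type as $v$. So it determines $v$ and $l$, and it does not lie
in $A$. The first sums therefore total at most
$\sigma(H\setminus A)\leq\sigma(H)-\sigma(A)+3^k/\alpha$. The same argument
applies to $p$ and $B$. Since $\sigma(A),\tau(B)\geq1-\eta$, we find from
\eqref{eq:three} that
\[
\sum_{l=0}^k\Phi_l\leq k+3-\epsilon-2(1-\eta)+o(1)\leq(k+1)(1-4\eta).
\]

For (b), by symmetry we may assume that $\tau(B)\leq1-\eta/2$. Take $J$ from
Lemma \ref{lem:witness}(a) with $\delta=\eta^2/8$, and enlarge it to contain $A$
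and $B$. Call $(x,y)$ \emph{good} if it satisfies the conclusion of that
statement and no conflict within $J$ occurs. By Lemma \ref{lem:witness}, this
fails with probability at most $\eta^2/4$. So we can fix a state $y\in\supp p$
with $\hat y\cap B=\emptyset$ such that $(x,y)$ is good with probability at
least $1-\eta/2$ over $x$.

Let $l\geq0$ be the largest level such that some $v'\in\hat y\cap J$ is related
by $\sim_l$ to a member of $A$. We have $l\leq k$, because $(A,B)$ is a component
and $\hat y$ misses $B$. Any two members of $A$ are joined through $B$, so Lemma
\ref{lem:types}(b) gives $v\sim_lv'$ for every $v\in A$.

Now suppose that $(x,y)$ is good and $v\in\hat x\cap A$. This has probability at
least $1-3\eta/2$ over $x$. There are $\tilde v\in\hat x\cap J$ and
$\tilde v'\in\hat y\cap J$ with $\tilde v\sim\tilde v'$. Since no conflict
occurs, $\tilde v|l=v|l$. If also $\tilde v_{l+1}=v_{l+1}$, then
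$v\sim_{l+1}\tilde v'$, contrary to the choice of $l$. So $\tilde v$ branches
from $v$ at level $l$, and
$\Phi_l\geq1-3\eta/2-|J|^2/\alpha\geq1-2\eta$.

For (c), every $v\in A\cup B$ has position within two of $t$ in each coordinate,
so $\dist(v_l,v_{l+1})\leq4$. By Lemma \ref{lem:types}(c), no element of the same
type branches from $v$ at level $l$.
\end{proof}

We can now finish the proof of the theorem.

\begin{proof}[Proof of item \ref{it:lower} of Theorem \ref{thm:main}]
Let $Y_\omega$ be the closed set of points of $Y$ with word $\omega$ and position
in $D$. On it, define a nonnegative vector $f=(f_0,\ldots,f_k)$ by
\[
f_l=\frac{t_{l+1}-t_l}{L}+\frac{(\Phi_l-1+4\eta)_+}{\eta}.
\]
Its sum is at least one. The set
$O=\{a\in\Delta_{k+1}:\min_la_l>\frac12\max_la_l\}$ is an open convex
neighborhood of the barycenter, so its one-point compactification $O\cup\{*\}$
is a $k$-sphere. Define $F_\omega:X(s)\to O\cup\{*\}$ to be $[f]$ at the points
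of $Y_\omega$ where $[f]\in O$, and $*$ everywhere else.

To check continuity, note that the part of $Y_\omega$ where $\mathfrak m>1-\eta$
and $t\notin\partial D$ is open in $X(s)$. It suffices to show that
$[f]\notin O$ on the rest of $Y_\omega$. If $t\in\partial D$, then some $f_l$ is
zero by Lemma \ref{lem:phi}(c). If $\mathfrak m=1-\eta$, then one coordinate of
$f$ is at most one and another is at least two, by Lemma \ref{lem:phi}(a) and
(b). In both cases $[f]\notin O$.

Next consider the point $g_\omega(z)$. The vertices with positive interpolation
weight at $z$ form both sides of a block of mass one, and $\sigma_v=\tau_v$ is the
weight of $v$. So this point lies in $Y$, with word $\omega$ and position $z$.
For $v$ in the block and $\tilde v\neq v$, the probability that both lie in
$\hat x$ is at most $e^{-\alpha}<1/\alpha$. The same holds for $\hat y$, so every
$\Phi_l$ vanishes. It follows that $F_{\omega'}g_\omega$ is constant at $*$ for
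$\omega'\neq\omega$. It also follows that $F_\omega g_\omega$ maps an open disc
in $\TT$ homeomorphically onto $O$ and its complement to $*$. Hence it sends the
fundamental class to a generator of $H_k(S^k,*)$.

Given $\lambda<\frac{k+3}{2}$, choose $\epsilon$ with
$\lambda(2+\epsilon)\leq k+3-\epsilon$. For large $r$, put
$\alpha=r/(2+\epsilon)$. By \eqref{eq:tori} and Lemma \ref{lem:zeros}, there is a
positive reversible chain with
\[
\beta_k(r,\lambda r)\geq\beta_k(r,s)\geq2^L.
\]
Since $L$ is arbitrary and independent of $r$, the theorem follows.
\end{proof}

This chain has $n=|\Theta|2^{|W|}+1$ states, where
$2^L\leq|W|\leq(k+1)2^L(2L)^k$. Thus $2^L$ is at least a constant times
$\log n/(\log\log n)^k$, which is the rate mentioned in Section
\ref{sec:statement}.

\end{document}
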